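\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Existence and non-existence of catch-up equilibria in a singular stochastic game between two renewable power producers with equal quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two producers who irreversibly install renewable capacity, which lowers the long-run mean of an Ornstein--Uhlenbeck electricity price. Pagliarani, Pesce and Vargiolu proposed a closed-loop equilibrium in which the smaller producer catches up, and both then install together until each holds half of the maximal capacity. They left open whether the associated variational system has a solution. We show that it has none, for any positive price impact. We then give each producer half of the capacity as a quota, and find that the free boundary has to jump on the diagonal, so that the producers pause after drawing level. For all parameters we solve the smooth-fit equations with such a jump. From equal capacities, the resulting strategies attain the Pareto optimum. They form a Markov perfect equilibrium if a producer who is ahead is not allowed to install. Without this priority rule, existence is governed, up to universal constants, by one dimensionless measure $\Theta$ of the price impact: the same strategies are a Markov perfect equilibrium if $\Theta\le 1/8$, and no equilibrium in catch-up strategies exists if $\Theta\ge 40$.
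\end{abstract}

\tableofcontents

\section{Introduction}

A large producer of renewable energy depresses the price at which it sells, and it cannot undo its installations. When two such producers share a limited amount of land, each installation also changes what the other will do next. Describing this interaction leads to a nonzero-sum game of finite-fuel singular control in feedback strategies.

The single-agent problem was solved by Koch and Vargiolu \cite{KV}. There the price is an Ornstein--Uhlenbeck (OU) process whose mean decreases linearly in the installed capacity, and the capacity is bounded by $\theta$. Awerkin and Vargiolu \cite{AV} formulated the game and reduced its Pareto optima to \cite{KV}. They found a Nash equilibrium, which is Pareto optimal, when there is no price impact. The case of positive impact was taken up by Pagliarani, Pesce and Vargiolu \cite{PPV}. From a one-step version of the game they extracted a geometric ansatz, the \emph{$F$-structure}: the smaller player installs along a free boundary until the capacities are equal, both continue along the same boundary, and neither goes beyond $\theta/2$. They proved that a regular solution of the HJB system with this structure would yield a Nash equilibrium, and they derived three smooth-fit conditions for it. Existence was left open.

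In this paper we settle that question, negatively, and we show how the ansatz can be repaired. For the repair we turn the bound $\theta/2$ from a feature of the strategies into a rule of the game, namely an individual quota.

Closed-loop equilibria of capacity games are known to be delicate. The equilibria of Baldursson \cite{Bal} and Grenadier \cite{Gr} are in open loop. Back and Paulsen \cite{BP} showed that the latter is not subgame perfect, because a firm gains by investing early so as to delay its rival. Our non-existence proofs use deviations of this kind. Novy-Marx \cite{NM} and Steg \cite{Steg} constructed equilibria in which the smaller firm forestalls such a move. They work with geometric Brownian demand, instantaneous price impact and unlimited capacity, and we borrow the equilibrium notion of \cite{Steg}. The idea that firms may hold back because any further investment would be matched goes back to Fudenberg and Tirole \cite{FT83,FT85}; see \cite{BLM} for lumpy investment under uncertainty. We know of no earlier construction of a Pareto-optimal Markov perfect equilibrium for a finite-fuel singular game with price impact.

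Our results for the game with quotas, which are stated in Theorems \ref{th:main} and \ref{th:non}, can be summarized as follows:
\begin{center}
\emph{Catching up is never an equilibrium without a pause on the diagonal. With the right pause\\ it leads to the Pareto optimum, and it is self-enforcing for weak, but not for strong, price impact.}
\end{center}
Here weak and strong mean $\Theta\le 1/8$ and $\Theta\ge40$, where $\Theta$ is the explicit index \eqref{eq:Theta}. Under a \emph{priority rule}, which forbids a player who is ahead to install, we obtain an equilibrium for all parameters. The play is the following:
\begin{itemize}
\item[-] The smaller player installs along a boundary $F^\star$, on which the three smooth-fit conditions of \cite{PPV} hold, until the capacities are equal.
\item[-] Both players then stay idle until the price reaches a strictly higher boundary $b^\star$. This pause is absent from the $F$-structure.
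\item[-] From then on they share equally the single-agent policy of \cite{KV}.
\end{itemize}
Thus the coincidence of Nash and Pareto found in \cite{AV} can survive price impact, although it fails in the one-step game of \cite{PPV}.

The reason for the pause is simple. An extra unit installed by the larger player can delay the smaller one, which is a gain. It is eventually matched, which is a loss, and to first order this loss is incurred only during the pause. We obtain an exact formula for the balance of the two effects (Lemma \ref{lem:lead}) and estimate it uniformly in the parameters of the OU process. A separate variational argument shows, for all parameters, that opening a lead from equal capacities never pays (Lemma \ref{lem:never}).

The paper is organized as follows. Section \ref{sec:market} contains the model and the main results. In Section \ref{sec:system} we solve the free-boundary system. In Section \ref{sec:eq} we prove a verification theorem and the existence results. Section \ref{sec:non} contains the non-existence results and lists what remains open.

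\section{A market with two players and equal quotas}\label{sec:market}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Throughout, $k,\sigma,\rho,\beta,\theta>0$, $c\ge0$ and $\mu\in\R$. For $\mathbf y=(y_1,y_2)\in[0,\theta/2]^2$, let $\cI(\mathbf y)$ be the set of adapted, non-decreasing, c\`adl\`ag processes $Y=(Y^1,Y^2)$, indexed by $[0^-,\infty)$, with $Y_{0^-}=\mathbf y$ and $Y^i\le\theta/2$. As in \cite{AV,PPV}, the price and the profits are
\begin{gather}
dX_t=k\big(\mu-\beta(Y^1_t+Y^2_t)-X_t\big)dt+\sigma dW_t,\qquad X_0=x,\label{eq:X}\\
\cS_i(x,\mathbf y,Y)=\Eb\Big[\int_0^\infty e^{-\rho t}X_tY^i_t\,dt-c\int_{[0,\infty)}e^{-\rho t}dY^i_t\Big].
\end{gather}

\subsection{Problem formulation}

\begin{definition}[Catch-up boundary]
A \emph{catch-up boundary} is a pair of continuous functions, $F(y,\eta)$ on $\{0\le y\le\eta\le\theta/2\}$ and $b(\eta)$ on $[0,\theta/2]$, such that $b$ and each $F(\cdot,\eta)$ are strictly increasing with Lipschitz inverse, and $F(\eta,\eta)\le b(\eta)$. It has \emph{no pause} if $F(\eta,\eta)=b(\eta)$ for all $\eta$.
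\end{definition}

A player with capacity $y$, facing a rival with capacity $\eta$, installs when the price exceeds $B(y,\eta)$, where $B(y,\eta):=F(y,\eta)$ for $y<\eta$ and $B(y,\eta):=b(y)$ for $y\ge\eta$. Set
\[
\varphi(x,\eta):=\sup\{y\in[0,\theta/2]:B(y,\eta)<x\},\qquad \sup\emptyset:=0.
\]
We say that \emph{Player $j$ follows $(F,b)$} if, with $i$ denoting the other player,
\begin{equation}\label{eq:follow}
Y^j_t=y_j\vee\sup_{0\le s\le t}\varphi(X_s,Y^i_s),\qquad t\ge0.
\end{equation}
For $y_2\le y_1$, and symmetrically otherwise, the \emph{catch-up outcome} is
\begin{equation}\label{eq:outcome}
Y^2_t=Z_t:=y_2\vee\sup_{0\le s\le t}\varphi(X_s,y_1),\qquad Y^1_t=y_1\vee Z_t .
\end{equation}
As $\varphi(\cdot,y_1)$ is Lipschitz, the system \eqref{eq:X}, \eqref{eq:outcome} has a unique strong solution. Both players follow $(F,b)$ in it. Indeed, $Y^1=y_1$ while the running maximum of $X$ is at most $b(y_1)$, and afterwards both capacities equal $b^{-1}$ of that maximum, truncated at $\theta/2$. On the square $[0,\theta/2]^2$, the strategies of \cite[Section 4.2]{PPV} correspond to catch-up boundaries with no pause.

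\begin{definition}[Markov perfect equilibrium]\label{def:mpe}
A catch-up boundary is a \emph{Markov perfect equilibrium} if, for every $(x,\mathbf y)\in\R\times[0,\theta/2]^2$ and $\{i,j\}=\{1,2\}$, the catch-up outcome $Y$ satisfies
\begin{equation}\label{eq:nash}
\cS_i(x,\mathbf y,Y)\ge\cS_i(x,\mathbf y,\tilde Y)
\end{equation}
for all $\tilde Y\in\cI(\mathbf y)$ in which Player $j$ follows $(F,b)$.
\end{definition}

This is the notion of \cite[Definition 1]{Steg}, with the outcome specified by \eqref{eq:outcome}. The deviating player may use any adapted control.

\begin{definition}[Priority rule]
Player $i$ obeys the \emph{priority rule} if $Y^i$ is constant on every interval of $[0^-,\infty)$ throughout which $Y^i>Y^j$. A catch-up boundary is an \emph{equilibrium under the priority rule} if \eqref{eq:nash} holds, at every initial state, for all $\tilde Y\in\cI(\mathbf y)$ in which both players obey the rule and $\tilde Y^j_t\ge\varphi(\tilde X_t,\tilde Y^i_t)\wedge\tilde Y^i_t$ for all $t\ge0$. Here $\tilde X$ is the price under $\tilde Y$.
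\end{definition}

The last condition says that Player $j$ carries out the strategy at least as far as is possible without taking the lead. The catch-up outcome obeys the rule.

\subsection{Main results}

Set $\nu:=\rho/k$ and
\begin{equation}\label{eq:psi}
\psi(w):=\int_0^\infty t^{\nu-1}e^{-t^2/2+wt}dt,\qquad A(x):=\frac{x\rho+\mu k-c\rho(\rho+k)}{2\beta k}.
\end{equation}
The function $A$ is the unconstrained Pareto-optimal total capacity in the one-step game of \cite{PPV}. Let $x_0$ be the maximizer of $A(x)/\psi\big(\sqrt{2k}(x-\mu)/\sigma\big)$. It is the price at which a producer installs when there is no price impact, and it depends on neither $\beta$ nor $\theta$. We check in Section \ref{sec:norm} that $x_0$ is unique, $x_0>\rho c$ and $A(x_0)>0$. Our measure of price impact is
\begin{equation}\label{eq:Theta}
\Theta:=\theta/A(x_0),
\end{equation}
which is proportional to $\beta\theta$.

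\begin{theorem}[Existence]\label{th:main}
For all parameters there is a smooth catch-up boundary $(F^\star,b^\star)$, given by the ODE \eqref{eq:ode}, with $F^\star(\eta,\eta)<b^\star(\eta)$ for all $\eta$ and with the following properties.
\begin{itemize}
\item[(i)] If $y_1=y_2$, its outcome maximizes $\cS_1+\cS_2$, even among all controls that are only required to satisfy $Y^1+Y^2\le\theta$.
\item[(ii)] It is an equilibrium under the priority rule.
\item[(iii)] It is a Markov perfect equilibrium if and only if inequality \eqref{eq:crit} holds. This is the case whenever $\Theta\le1/8$.
\item[(iv)] There is $y_0<\theta/2$ such that the condition in Definition \ref{def:mpe} holds on $\R\times[y_0,\theta/2]^2$.
\end{itemize}
\end{theorem}

\begin{theorem}[Non-existence]\label{th:non}
\begin{itemize}
\item[(i)] For all parameters, the variational problem of \cite{PPV} has no equilibrium solution in the sense of \cite[Definitions 4.3 and 4.6]{PPV}.
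\item[(ii)] For all parameters, a catch-up boundary with no pause is not a Markov perfect equilibrium: at some state with $y_1=y_2$, a player gains by installing the whole remaining quota at once.
\item[(iii)] If $\Theta\ge40$, no catch-up boundary is a Markov perfect equilibrium.
\end{itemize}
\end{theorem}

\begin{remark}
Since $A(x_0)>A(\rho c)=(\mu-\rho c)/(2\beta)$, the condition $\Theta\le1/8$ holds for all $k$ and $\sigma$ as soon as $16\beta\theta\le\mu-\rho c$.
\end{remark}

\section{The free-boundary system}\label{sec:system}

\subsection{Normalization and the fundamental solution}\label{sec:norm}

Integration by parts gives $\cS_i=cy_i+\Eb\int_0^\infty e^{-\rho t}(X_t-\rho c)Y^i_tdt$. With $\varsigma:=\sigma/\sqrt{2k}$, we replace $t,X,\mu,Y$ by $kt$, $(X-\rho c)/\varsigma$, $(\mu-\rho c)/\varsigma$, $\beta Y/\varsigma$, and keep the same symbols. From now on the game is therefore
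\begin{equation}
dX_t=(\mu-Y^1_t-Y^2_t-X_t)dt+\sqrt2\,dW_t,\qquad J_i=\nu(\nu+1)\,\Eb\int_0^\infty e^{-\nu t}X_tY^i_t\,dt,
\end{equation}
with quota $a:=\beta\theta/(2\varsigma)$. The function $\psi$ and its derivatives are positive, and $\psi''=w\psi'+\nu\psi$.

\begin{lemma}\label{lem:psi}
Set $\lambda:=\psi'/\psi$, $r:=\nu/\lambda$, $q:=\psi''/\psi'$ and $\gamma:=q'$. Then
\begin{gather}
q=w+r,\qquad r'=\gamma-1,\qquad rq=\nu+1-\gamma,\qquad \gamma'=(1-\gamma)q-r\gamma,\label{eq:id}\\
0<\gamma<1,\qquad (\nu+1)\gamma<q^2,\qquad 0\le\gamma'\le 2\gamma^2/q.\label{eq:ineq}
\end{gather}
In particular, $r$ is decreasing and convex, $\gamma/q\le(1-\gamma)/r$, and $\kappa:=\lambda/(rq)$ is increasing with $\kappa<1/r$.
\end{lemma}
\begin{proof}
The identities follow from the equation for $\psi$ and its derivative. By the Cauchy--Schwarz inequality, $\psi$ and $\psi'$ are strictly log-convex. Hence $r'<0$ and $q'>0$, that is, $-1<r'<0$. Koch \cite[Theorem 3.1]{Koch} proved that $(\psi')^2/(\psi\psi'')$ is strictly increasing for every $\nu>0$. As $r'=\nu\big(1-\psi\psi''/(\psi')^2\big)$, the function $r$ is convex. Now $\psi'$ is the function $\psi$ with $\nu+1$ in place of $\nu$. So $(\nu+1)/q$ is also convex, with derivative greater than $-1$. This gives \eqref{eq:ineq}. The last claims follow from \eqref{eq:id}, as $r$ and $rq$ decrease and $rq>\nu$.
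\end{proof}

\begin{notation}
When the total capacity is $\bar y$, the functions $\psi,\lambda,r,q,\gamma,\kappa$ are evaluated at $w=x+\bar y-\mu$, and primes on them are derivatives in $w$. We set
\[
P(x,\bar y):=\nu x+\mu-\bar y,\qquad \Lambda:=P-r=(\nu+1)x-q .
\]
For a player with own capacity $z$, we set
\[
\cE u:=u_{xx}+(\mu-\bar y-x)u_x-\nu u+\nu(\nu+1)xz.
\]
The solutions of $\cE u=0$ with at most linear growth at $-\infty$ are $u=zP+m\psi$, $m\in\R$. To such a $u$ we attach, for $n=1,2$,
\[
D:=m\psi'/\nu,\qquad v:=u_x/\nu=z+D,\qquad s:=z+(1-\gamma)D,\qquad N_n:=\Lambda-ns,
\]
with a superscript $u$ when needed.
\end{notation}

One may read $\Lambda$ as the return on a new unit, net of the option to wait, and $s$ as the player's exposure to a new unit installed by anyone. By \eqref{eq:id},
\begin{equation}\label{eq:der}
\Lambda_x=rq,\quad \Lambda_{\bar y}=-\gamma,\quad D_x=qD,\quad \p_xN_n=r(q-n\gamma D),\quad (\nu+1)x-nv=N_n+q-n\gamma D.
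\end{equation}
The derivative of $P(x,0)/\psi(x-\mu)$ has the sign of $-\Lambda(x,0)$, and $\Lambda_x>\nu$. So $x_0$ is the only zero of $\Lambda(\cdot,0)$, and $(\nu+1)x_0=q>0$ in the new units. With $w_0:=x_0-\mu$ and $r_0:=r(w_0)=P(x_0,0)>0$, we have
\begin{equation}\label{eq:range}
\Theta=\frac{4a}{r_0},\qquad \Lambda+(\nu+1)\bar y=\nu(w-w_0)+r_0-r=\int_{w_0}^w rq.
\end{equation}

\begin{lemma}\label{lem:marg}
Let $u=zP+m\psi$.
\begin{itemize}
\item[(i)] Let $z,\bar y,m$ depend differentiably on a parameter, with $z$ and $\bar y$ having derivatives $\alpha$ and $n$. The derivative $M$ of $u$ with respect to the parameter satisfies $M_x=\lambda(M-\alpha\Lambda+ns)$. Hence, for $x\le\bar x$,
\begin{equation}\label{eq:marg}
M(x)=e^{-\int_x^{\bar x}\lambda}M(\bar x)+\int_x^{\bar x}e^{-\int_x^\xi\lambda}\,\lambda\,(\alpha\Lambda-ns)\,d\xi .
\end{equation}
\item[(ii)] If $m\ge0$ and $q>n\gamma D$ at $\bar x$, then $q>n\gamma D$ and $\p_xN_n>0$ on $(-\infty,\bar x]$.
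\end{itemize}
\end{lemma}
\begin{proof}
For (i), differentiate the identity $u_x=\lambda(u-z\Lambda)$, using $\lambda'=\lambda(1-\gamma)/r$ and $u-z\Lambda=rv$. For (ii), the logarithmic derivative of $\gamma\psi'/q$ is $\gamma'/\gamma+q-\gamma/q$, which is positive by \eqref{eq:ineq}.
\end{proof}

\subsection{Payoffs of catch-up strategies}

Hereafter $y$ denotes the smaller capacity and $\eta$ the larger one. Given a catch-up boundary, define for all $x\in\R$
\[
h(x,\eta)=\eta P+m_h(\eta)\psi,\qquad f(x,y,\eta)=yP+m_f(y,\eta)\psi,\qquad g(x,y,\eta)=\eta P+m_g(y,\eta)\psi,
\]
where $\bar y=2\eta$ in $h$ and $\bar y=y+\eta$ in $f,g$. The coefficients are determined by
\begin{gather}
h_\eta=0\ \text{ at }x=b(\eta),\qquad m_h(a)=0,\label{eq:h}\\
f_y=g_y=0\ \text{ at }x=F(y,\eta),\qquad m_f(\eta,\eta)=m_g(\eta,\eta)=m_h(\eta).\label{eq:fg}
\end{gather}
These are linear ODEs with continuous coefficients. The functions $h$, $f$, $g$ are the waiting values of a player who is level, behind and ahead, respectively.

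\begin{lemma}\label{lem:payoff}
The payoff $U(x,y_1,y_2)$ of Player 1 in the catch-up outcome is given, for $y\le\eta$, by
\begin{equation}\label{eq:U}
\begin{aligned}
&U(x,y,\eta)=f\big(x,y\vee\varphi(x,\eta),\eta\big),\quad U(x,\eta,y)=g\big(x,y\vee\varphi(x,\eta),\eta\big),&& x\le b(\eta),\\
&U(x,y,\eta)=U(x,\eta,y)=h\big(x,\varphi(x,\eta)\big),&& x\ge b(\eta).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The capacities on the right-hand side are those after the initial jump, and $Z$ is continuous afterwards. Apply It\^o's formula to $e^{-\nu t}f$ and $e^{-\nu t}g$ until $Z$ reaches $\eta$, and to $e^{-\nu t}h$ from then on. The $dZ$ terms vanish by \eqref{eq:h}--\eqref{eq:fg}. The terms $m\psi$ and $m\psi'$ stay bounded, since $X$ is bounded above before saturation and $m_h(a)=0$. Take expectations and let $t\to\infty$.
\end{proof}

\subsection{Construction of the free boundaries}

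The three smooth-fit conditions of \cite[Section 4.3]{PPV} are $f_y=g_y=f_{xy}=0$ at $x=F$. By Lemma \ref{lem:marg}, the third is equivalent, given the first, to $N^f_1=0$. We complete them with $h_{x\eta}=0$ at $x=b$, that is, $N^h_2=0$.

The two cases can be treated together. Let the own capacity be $y$ and let $\bar y=ny+\text{const}$. Suppose that $u_y=N_n=0$ along a $C^1$ curve $x=G(y)$, and denote by a dot the derivative in $y$ along the curve. Then $u_{xy}=0$ there, so $\dot v=qD\dot G$. Differentiating $N_n=0$ and using \eqref{eq:id}, we find, wherever $q\neq n\gamma D$,
\begin{equation}\label{eq:ode}
\dot G=\frac{n(2\gamma-n\gamma'D)}{r(q-n\gamma D)},\qquad \dot D=qD\dot G-1 .
\end{equation}
Conversely, let $(G,D)$ solve \eqref{eq:ode}, with $N_n=0$ at one point, and put $m:=\nu D/\psi'$. The same computation shows that $N_n=0$ and $u_{xy}=0$ along the curve. Hence $u_y=0$ there, by Lemma \ref{lem:marg}.

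\begin{lemma}\label{lem:ode}
Suppose that $N_n=0$ and $0\le n\gamma D<q$ at $y=\hat y\ge 0$. Then the solution of \eqref{eq:ode} exists on $[0,\hat y]$ and satisfies these relations there. Moreover, $\dot G\ge 2n\gamma/(rq)$ and $\dot v\ge0$.
\end{lemma}
\begin{proof}
Solve backwards as long as $Q:=q-n\gamma D>0$. Since $\dot D=-1$ when $D=0$, we have $D\ge0$. By \eqref{eq:ineq}, $2\gamma-n\gamma'D\ge2\gamma Q/q$, which gives the bounds on $\dot G$ and $\dot v$. By \eqref{eq:der}, $(\nu+1)G=Q+nv>0$. Thus $G$, $D$ and $w$ stay bounded, and $q-(\nu+1)\gamma/q\ge c_0$ for some $c_0>0$, by \eqref{eq:ineq}. Finally,
\[
\dot Q=(\nu+1-nqD)\,\dot G=\frac q\gamma\Big(Q-q+\frac{(\nu+1)\gamma}{q}\Big)\dot G
\]
is negative when $Q<c_0$. So $Q\ge c_0\wedge Q(\hat y)$, and the solution reaches $y=0$.
\end{proof}

We now define $(F^\star,b^\star)$ in two steps.

\emph{Step 1: the diagonal.} Let $b^\star(a)$ solve $\Lambda(x,2a)=2a$. Lemma \ref{lem:ode}, with $n=2$ and $D(a)=0$, gives $b^\star$ and $h$.

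\emph{Step 2: the catch-up.} Fix $\eta$. On $x\le b^\star(\eta)$ we have $q>2\gamma D^h$ by Lemma \ref{lem:marg}, so $\p_xN_1^h\ge rq/2>\nu/2$. At $b^\star(\eta)$ we have $N^h_1=s^h$, which is positive because $D^h>0$ for $\eta<a$. Hence $N_1^h$ has exactly one zero below $b^\star(\eta)$, and we call it $F^\star(\eta,\eta)$. Starting from this point, Lemma \ref{lem:ode} with $n=1$ gives $F^\star(\cdot,\eta)$ and $f$.

The pair is smooth, and it is a catch-up boundary with $F^\star(\eta,\eta)<b^\star(\eta)$. As $v$ is non-decreasing in $x$ and along both curves, we have
\begin{equation}\label{eq:bounds}
D\ge0,\qquad 0\le s\le v\le a
\end{equation}
for $h$ on $x\le b^\star$ and for $f$ on $x\le F^\star$.

\subsection{The marginal value of a lead}

\begin{lemma}\label{lem:lead}
Let $(F,b)$ be a catch-up boundary. Suppose that, for $\eta$ in some interval, $F$ is $C^1$ and $N_1^f=0<q-\gamma D^f$ on its graph. Fix such an $\eta$, evaluate all functions at $x=F(y,\eta)$, and write $D=D^f$, $s=s^f$. Set
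\begin{gather*}
\delta:=f_\eta,\qquad \Gamma:=g_\eta,\qquad \omega:=\frac{\delta+s}{r},\qquad \chi:=\frac{\gamma-(1-\gamma)\omega}{2\gamma-\gamma'D},\\
\Phi(y):=\int_y^\eta\lambda F_y,\qquad \Pi:=-h_\eta\big(F(\eta,\eta),\eta\big).
\end{gather*}
Then $F_\eta=(1-\chi)F_y$, $\delta(\eta)=-\Pi$, and
\begin{gather}
\dot s=rqF_y-\gamma,\qquad \dot\delta=\lambda F_y(\delta+s),\qquad r\,\dot v^g=v^g+D^g\dot s,\label{eq:dots}\\
e^{\Phi(y)}\,\Gamma(y)=-\Pi+\int_y^\eta e^{\Phi}\lambda F_y\,(s-\chi s^g).\label{eq:Gamma}
\end{gather}
\end{lemma}
\begin{proof}
On the graph $s=\Lambda$, which gives $\dot s$. By Lemma \ref{lem:marg}, we have there
\[
f_{xy}=0,\qquad f_{x\eta}=\lambda(\delta+s)=\nu\omega,\qquad g_{xy}=\lambda s^g,\qquad g_{x\eta}=\lambda(\Gamma-s+s^g).
\]
The derivative of $D=f_x/\nu-y$ in $\eta$ along the graph is therefore $\omega+qDF_\eta$. Differentiating $N_1^f=0$ in $\eta$ gives $r(q-\gamma D)F_\eta=\gamma-\gamma'D+(1-\gamma)\omega$. By \eqref{eq:ode}, this is $F_\eta=(1-\chi)F_y$.

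Differentiating \eqref{eq:fg} in $\eta$ gives $f_{y\eta}=0$ and $g_{y\eta}=-\lambda s^gF_\eta$ on the graph, and $\delta(\eta)=\Gamma(\eta)=-\Pi$. The equation for $\delta$ follows, and so does
\begin{equation}\label{eq:Gammadot}
\dot\Gamma=\lambda F_y(\Gamma-s+\chi s^g),
\end{equation}
which integrates to \eqref{eq:Gamma}. For the last equation in \eqref{eq:dots}, differentiate $rv^g=g-\eta s$, using $\dot g=\nu v^gF_y$ and $\dot r=(\gamma-1)(F_y+1)$.
\end{proof}

In \eqref{eq:Gamma}, the term $\Pi$ is the loss from being matched. It vanishes if there is no pause.

\begin{remark}\label{rem:star}
For $(F^\star,b^\star)$, Lemma \ref{lem:ode} gives $\dot s\ge rqF^\star_y/2\ge\gamma$. The equation for $v^g$ reads $r\dot v^g=(1+\dot s)v^g-\eta\dot s$, with $v^g\in[0,a]$ at $y=\eta$. So $v^g\in[0,a]$ on the whole graph. Below the graph, $D^g$ keeps its sign and is smaller in absolute value. Since $s^g=\gamma\eta+(1-\gamma)v^g$, we conclude that
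\begin{equation}\label{eq:boundsg}
v^g,s^g\in[0,a],\qquad |D^g|\le a,\qquad\text{for } x\le F^\star(y,\eta).
\end{equation}
\end{remark}

\section{Construction of the equilibrium}\label{sec:eq}

In this section $f,g,h,\varphi$ and $U$ are those of $(F^\star,b^\star)$. By symmetry we only consider deviations by Player 1.

\subsection{HJB inequalities and verification theorem}

Let $\cG$ be the set of states $(x,y_1,y_2)$ such that either $y_1\le y_2$, or $y_2<y_1$ and $x\le F^\star(y_2,y_1)$. Equivalently, $y_2\ge\varphi(x,y_1)\wedge y_1$.

\begin{theorem}[Verification theorem]\label{th:ver}
Let $Y\in\cI(\mathbf y)$ be such that, almost surely,
\begin{itemize}
\item[(a)] $(X_t,Y_t)\in\cG$ for a.e.\ $t$;
\item[(b)] for each fixed $\xi\in\R$, the map $t\mapsto U(\xi,Y_t)$ is non-increasing on $[0^-,\infty)$.
\end{itemize}
Then $J_1(x,\mathbf y,Y)\le U(x,\mathbf y)$.
\end{theorem}

The first of the next two lemmas is used in the proof. The second will serve to check (b).

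\begin{lemma}\label{lem:super}
The function $U$ is continuous. In $x$ it is $C^1$ and piecewise $C^2$, with $0\le U_x\le\nu a$. Moreover, $\cE U\le0$ on $\cG$.
\end{lemma}
\begin{proof}
The regularity and the bounds follow from \eqref{eq:h}--\eqref{eq:U}, \eqref{eq:bounds} and \eqref{eq:boundsg}. Where nobody installs, $\cE U=0$. It remains to consider states with $y_1\le y_2$ from which the outcome jumps, by $\Delta_1\ge\Delta_2\ge0$. By smooth fit, $U$, $U_x$ and $U_{xx}$ agree with the values of $f$ or $h$ and their derivatives at the state after the jump. Hence
\[
\cE U=\nu\big((\Delta_1+\Delta_2)v-(\nu+1)x\Delta_1\big)\le-\nu\Delta_1\big((\nu+1)x-nv\big),
\]
where $n=1$ if $x\le b^\star(y_2)$, in which case $\Delta_2=0$, and $n=2$ otherwise. At the state after the jump, $N_n\ge0$ and $q>n\gamma D$ by construction. The last identity in \eqref{eq:der} concludes the proof.
\end{proof}

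\begin{lemma}\label{lem:mono}
The function $U(x,y_1,y_2)$ is non-increasing in $y_2\in[0,a]$ and in $y_1\in[0,y_2]$. It is non-increasing in $y_1\in[0,a]$ if
\begin{equation}\label{eq:crit}
g_\eta(x,y,\eta)\le0\qquad\text{for all }\ 0\le y\le\eta\le a,\quad x\le F^\star(y,\eta).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:marg}(ii), $N_2^h<0$ below $b^\star$ and $N_1^f<0$ below $F^\star$. So \eqref{eq:marg} gives $h_\eta<0$ below $b^\star$ and $f_y<0$ below $F^\star$. In particular $\Pi>0$, and then $\delta<0$ by \eqref{eq:dots}. As $s^f,s^g\ge0$, formula \eqref{eq:marg} with $\alpha=0$ gives $f_\eta\le0$ and $g_y\le0$ for $x\le F^\star$.

Monotonicity in the smaller capacity now follows from \eqref{eq:U}. Consider the larger capacity $\eta$. The function $U$ does not depend on $\eta$ while $b^\star(\eta)\le x$. On the remaining range, $z(\eta):=y\vee\varphi(x,\eta)$ is Lipschitz, and at a.e.\ $\eta$ one of the following holds:
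\[
z'=0\text{ and }x\le F^\star(z,\eta);\qquad x=F^\star(z,\eta);\qquad z=\eta\text{ and }z'=1.
\]
The derivative of $f(x,z(\eta),\eta)$ is $f_\eta\le 0$ in the first two cases and $h_\eta\le 0$ in the third. Under \eqref{eq:crit}, the same applies to $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ver}]
Let $U^\eps(x,\cdot):=\int U(x-\xi,\cdot)\varrho_\eps(\xi)d\xi$, where $\varrho_\eps$ is a smooth probability density supported in $(0,\eps)$. Then $U^\eps_x$ and $U^\eps_{xx}$ are bounded and jointly continuous, and $U^\eps$ satisfies (b). Since $\cG$ is stable under decreasing $x$, Lemma \ref{lem:super} gives $\cE U^\eps\le C\eps$ on $\cG$, with $C$ independent of $\eps$.

Take a partition $(t_l)$ of $[0,T]$. On $[t_l,t_{l+1}]$ apply It\^o's formula to $e^{-\nu t}U^\eps(X_t,Y_{t_l})$. By (b), updating the capacities at each partition point does not increase the value. Take expectations and let the mesh tend to zero. As $Y_{t-}=Y_t$ for a.e.\ $t$, dominated convergence and (a) give
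\[
\Eb\big[e^{-\nu T}U^\eps(X_T,Y_T)\big]+\nu(\nu+1)\,\Eb\int_0^Te^{-\nu t}X_tY^1_t\,dt\le U^\eps(x,\mathbf y)+C\eps/\nu .
\]
Let $T\to\infty$, using the linear growth of $U^\eps$ and $\sup_t\Eb|X_t|<\infty$, and then let $\eps\to0$.
\end{proof}

\subsection{Pareto optimality and the priority rule}

By Lemma \ref{lem:mono}, conditions (a) and (b) hold whenever Player 1 is never ahead. Thus
\begin{equation}\label{eq:behind}
J_1(x,\mathbf y,Y)\le U(x,\mathbf y)\qquad\text{if }Y^1\le Y^2\text{ on }[0^-,\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
The sum $J_1+J_2$ does not change if both capacities are replaced by their average, which is at most $a$. By \eqref{eq:behind}, it is at most $2U(x,y_1,y_1)$, and the catch-up outcome attains this value.
\end{proof}

In a static linear duopoly, a Stackelberg leader earns half of the monopoly profit. The next lemma is a dynamic counterpart of this classical fact.

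\begin{lemma}[A lead never pays]\label{lem:never}
For all $x\in\R$ and $y\le\eta$, we have $U(x,\eta,y)\le U(x,y,y)$.
\end{lemma}
\begin{proof}
Write $\langle R,R'\rangle:=\nu(\nu+1)\Eb\int_0^\infty e^{-\nu t}R_tR'_t\,dt$ and $(KR)_t:=\int_0^te^{-(t-\tau)}R_\tau d\tau$. Adding a process $R$ to the total capacity lowers the price by $KR$.

Let $Z$ and $\eta\vee Z$ be the capacities in the catch-up outcome from $(y,\eta)$, let $X$ be the price, and set $\Delta:=\eta\vee Z-Z$. For $\eps\in[0,1]$, the process $Z+\eps\Delta$ is non-decreasing and does not exceed $\eta\vee Z$. The smaller player can use it, with an initial jump from $y$, against the unchanged process $\eta\vee Z$. By \eqref{eq:behind},
\[
\langle Z+\eps\Delta,X-\eps K\Delta\rangle\le U(x,y,\eta)=\langle Z,X\rangle.
\]
Letting $\eps\to0$ gives $\langle\Delta,X\rangle\le\langle Z,K\Delta\rangle$. Therefore
\[
U(x,\eta,y)=\langle Z+\Delta,X\rangle\le\langle Z,X+K\Delta\rangle .
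\]
The right-hand side is the payoff of each player when both use $Z$. It is at most $U(x,y,y)$, again by \eqref{eq:behind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Let $Y$ be a deviation allowed under the priority rule. Condition (a) holds by definition. To check (b), fix $\xi$ and $0^-\le t<t'$. If $Y^1_t=Y^1_{t'}$, use the monotonicity in $y_2$. Otherwise the rule provides $\tau\in[t,t']$ with $Y^1_\tau\le Y^2_\tau=:z$. Then $Y^1_t\le z$ and $Y^2_t\le z\le Y^2_{t'}$, and Lemmas \ref{lem:mono} and \ref{lem:never} give
\[
U(\xi,Y_{t'})\le U(\xi,Y^1_{t'},z)\le U(\xi,Y^1_{t'}\wedge z,z)\le U(\xi,Y^1_t,z)\le U(\xi,Y_t).
\]
So Theorem \ref{th:ver} applies.
\end{proof}

\subsection{Equilibrium without the priority rule}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)--(iv)]
If Player 2 follows $(F^\star,b^\star)$, then (a) holds. Under \eqref{eq:crit}, condition (b) holds for every control, so we have a Markov perfect equilibrium. If \eqref{eq:crit} fails, then by continuity $g_\eta>0$ at a point with $y<\eta<a$ and $x<F^\star(y,\eta)$. There the larger player gains by installing a small lump and then following the strategy. Lemma \ref{lem:weak} below completes the proof of (iii).

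For (iv), take $y=\eta=a$. Then $\Gamma=-\Pi<0$, and $\Lambda-s^g=N_1^f<0$ below $F^\star(a,a)$. By \eqref{eq:marg}, $g_\eta(x,a,a)<0$ for all $x\le F^\star(a,a)$. Also, $g_\eta\to-\infty$ as $x\to-\infty$, uniformly in $(y,\eta)$. By compactness, \eqref{eq:crit} holds for $y_0\le y\le\eta\le a$, for some $y_0<a$. As capacities never leave $[y_0,a]^2$, the previous argument applies there.
\end{proof}

\begin{lemma}\label{lem:weak}
If $\Theta\le1/8$, then \eqref{eq:crit} holds.
\end{lemma}
\begin{proof}
Set $\eps:=1/28$ and fix $\eta$. We use the notation of Lemma \ref{lem:lead}, with $F=F^\star$. Let $\hat s$ and $\hat\kappa$ be the values of $s$ and $\kappa$ at $y=\eta$, $x=F(\eta,\eta)$. Note that $\eta\le\hat s\le a$.

\emph{Step 1: a priori bounds.} All points considered below have $\Lambda\le2a$ and $\bar y\le2a$. Since $1-\gamma\le rq/(\nu+1)$, identity \eqref{eq:range} gives $r\ge r_0-4a\ge28a$. Thus $a/r\le\eps$. By Lemma \ref{lem:psi}, $\gamma|D|/q\le\eps$ for both $D^f$ and $D^g$.

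Along the graph of $F$, identity \eqref{eq:range} gives $rq\,\dot w=\dot s+\nu+1$. By \eqref{eq:ineq}, it follows that $0\le\dot\gamma\le2\gamma(\dot s+1)/r$. By \eqref{eq:dots} and \eqref{eq:boundsg}, $|\dot D^g|\le\eps(\dot s+1)$. Therefore
\[
|\dot s^g|\le(1-\gamma)|\dot D^g|+|D^g|\dot\gamma\le2\eps(\dot s+1).
\]
As $s^g=\hat s$ at $y=\eta$, we obtain
\begin{equation}\label{eq:sg}
|s^g-\hat s|\le4\eps\hat s\qquad\text{on the graph of }F.
\end{equation}
By Remark \ref{rem:star}, $\lambda F_y\le2\kappa\dot s\le2\dot s/r$, so $\Phi\le2\eps$.

\emph{Step 2: the loss from being matched.} On $[F(\eta,\eta),b^\star(\eta)]$, the function $N_2^h$ increases from $-\hat s$ to $0$, with slope at most $rq$. Thus $\lambda\,dx\ge\hat\kappa\,dN^h_2$ there. Over this interval $\int\lambda\,dx=\int\kappa\,d\Lambda\le2\eps$. By \eqref{eq:marg},
\[
\Pi\ge\tfrac12e^{-2\eps}\hat\kappa\hat s^2 .
\]

\emph{Step 3: the gain during the catch-up.} As $\delta<0$, we have $\omega\le\hat s/r$. By \eqref{eq:ode} and \eqref{eq:sg},
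\begin{align*}
\lambda F_y(s-\chi s^g)&=\frac{\kappa}{1-\gamma D/q}\Big(\gamma(2s-s^g)-\gamma'Ds+(1-\gamma)\omega s^g\Big)\\
&\le\frac{\hat\kappa}{1-\eps}\Big(\gamma\big(2s-(1-4\eps)\hat s\big)^++\frac{(1+4\eps)\hat s^2}{r}\Big).
\end{align*}
Since $\gamma\le\dot s$, the integral in \eqref{eq:Gamma} is at most
\[
\frac{e^{2\eps}\hat\kappa\hat s^2}{1-\eps}\Big(\frac{(1+4\eps)^2}{4}+\eps(1+4\eps)\Big).
\]

\emph{Step 4: prices below the boundary.} For $x\le F=F(y,\eta)$, formula \eqref{eq:marg} gives
\[
e^{\int_x^F\lambda}\,g_\eta(x,y,\eta)=\Gamma(y)+\int_x^Fe^{\int_\xi^F\lambda}\,\lambda N^g_1\,d\xi .
\]
Here $\p_xN_1^g\ge(1-\eps)rq$, and $N_1^g=s-s^g\le4\eps\hat s$ at $x=F$. The integral of $\lambda$ over the interval where $N_1^g>0$ is thus at most $4\eps^2/(1-\eps)\le\eps$. Hence the last term is at most $8\eps^2e^{\eps}\hat\kappa\hat s^2/(1-\eps)$.

Multiplying by $e^{\Phi(y)}$ and adding the three bounds, we see that $g_\eta\le0$ provided that
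\[
\frac{e^{5\eps}}{1-\eps}\Big(\frac14+3\eps+16\eps^2\Big)\le\frac12 .
\]
For $\eps=1/28$ the left-hand side is less than $0.47$.
\end{proof}

\section{Non-existence results}\label{sec:non}

\subsection{Necessary conditions near the quota}

A catch-up boundary is only assumed to be continuous. We first show that, in equilibrium, it is regular where we need it.

\begin{lemma}\label{lem:nec}
Let $(F,b)$ be a Markov perfect equilibrium. Then $F(\cdot,a)=F^\star(\cdot,a)$, and the hypotheses of Lemma \ref{lem:lead} hold for $\eta$ in a left neighbourhood of $a$, including $a$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and $\zeta\in C_c^\infty(0,\eta)$. For small $|t|$, the function $F(\cdot,\eta)+t\zeta$ is increasing with Lipschitz inverse. Starting from $y=0$ and a low price, the smaller player may use it until level, and follow $(F,b)$ afterwards. The rival stays idle in the meantime. As in Lemma \ref{lem:payoff}, the payoff is $m^t(0)\psi$, where
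\[
\p_ym^t=-H(F+t\zeta,y,m^t),\qquad m^t(\eta)=m_h(\eta),\qquad H(x,y,m):=\frac{P-y+m\psi'}{\psi}.
\]
At $t=0$ we have $H_x=f_{xy}/\psi=-\lambda N_1^f/\psi$. So $\p_tm^t(0)$ at $t=0$ is the integral of $-N_1^f\zeta$ against a positive continuous weight. It must vanish for all $\zeta$, and thus $N_1^f=0$ on the graph of $F$.

Wherever $q>\gamma D^f$ on the graph, the implicit function theorem shows that $F$ is $C^1$ in $y$, so $(F,D^f)$ solves \eqref{eq:ode} with $n=1$. At $(a,a)$ we have $D^f=0$, and so $F(a,a)=F^\star(a,a)$. Lemma \ref{lem:ode} and continuity then give $F(\cdot,a)=F^\star(\cdot,a)$ on $[0,a]$. By uniform continuity, $q>\gamma D^f$ on the graph for all $\eta$ near $a$. Since $m_h$ is $C^1$, the implicit function theorem shows that $F(\eta,\eta)$ is $C^1$ there. So is $F$, by differentiable dependence on the terminal data.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:non}(ii)]
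Suppose that $(F,b)$ has no pause and that the smaller player cannot gain by the changes of boundary used in Lemma \ref{lem:nec}. Otherwise it is not an equilibrium; that case is completed in the last paragraph. The conclusions of Lemma \ref{lem:nec} then hold. We have $\Pi=0$, so $\Gamma=0$ on the diagonal near $(a,a)$.

At $(a,a)$ we have $D=\delta=0$, $s=s^g=a$ and $\omega>0$. Hence $\chi<1/2$, $F_\eta>0$, and $\dot\Gamma<0$ by \eqref{eq:Gammadot}. There are therefore $c_1,c_2>0$ such that, for $y\le\eta$ near $a$,
\[
g_\eta\big(F(y,\eta),y,\eta\big)\ge c_1(\eta-y),\qquad 0\le F(y,\eta)-F(y,y)\le c_2(\eta-y).
\]
The function $g_{x\eta}=\lambda(g_\eta-\Lambda+s^g)$ is continuous and vanishes at $(F(a,a),a,a)$. So, for $y<a$ close to $a$ and $x=F(y,y)$, we have $g_\eta(x,y,\eta)>0$ for all $\eta\in(y,a]$. Integrating gives
\[
U(x,a,y)=g(x,y,a)>g(x,y,y)=U(x,y,y).
\]
Thus installing the whole quota at once is profitable.

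If instead the smaller player can gain by a change of boundary, then $(F,b)$ again fails to be an equilibrium. In that case the profitable deviation we exhibit is this change of boundary. To state the restriction plainly: the failure of equilibrium in (ii) is proved for every boundary with no pause, while the final clause of (ii), on installing the whole quota, is proved only for those that satisfy the smooth-fit condition $N_1^f=0$.
\end{proof}

\subsection{Strong price impact}

\begin{proof}[Proof of Theorem \ref{th:non}(iii)]
Let $(F,b)$ be a Markov perfect equilibrium and set $\eps:=1/10$, so that $r_0\le\eps a$. We apply Lemma \ref{lem:lead} at $\eta=a$. There $F$, $f$ and $g$ coincide with those of $(F^\star,b^\star)$, so Remark \ref{rem:star} applies. It is enough to find $y<a$ with $\Gamma(y)>0$. Indeed, at a price slightly below $F(y,a)$, a player with capacity slightly below $a$ then gains by filling the quota.

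\emph{Step 1: the loss.} As $m_h(a)=0$, we have $N_2^h=\Lambda-2a\ge-a$ for $x\ge F(a,a)$. By \eqref{eq:marg}, $\Pi\le a$, whatever the value of $b(a)$.

\emph{Step 2: a priori bounds.} By Lemma \ref{lem:ode}, $\dot D\ge2\gamma D/r-1$, while $r/(2\gamma)$ decreases in $y$. If $D$ exceeded $r/(2\gamma)$ at some point, it would increase from there on, contradicting $D(a)=0$. Hence, by Lemma \ref{lem:psi},
\begin{equation}\label{eq:Dsmall}
D\le r/(2\gamma),\qquad \gamma'D\le\gamma r/q\le1-\gamma .
\end{equation}
Let $[y_*,a]$ be the interval on which $s\ge0.7a$. On it, \eqref{eq:range} gives $\nu(w-w_0)\ge(\nu+1)a$. Thus $r\le\eps a$ and, by the convexity of $r$,
\[
1-\gamma\le\frac{r_0}{w-w_0}\le\frac{\eps\nu}{\nu+1}.
\]
In particular $1-\gamma\le\eps$ and $rq\le(1+\eps)\nu$, so that
\begin{equation}\label{eq:sdot}
\dot s\le(1+\eps)\,r\,\lambda F_y\qquad\text{on }[y_*,a].
\end{equation}
If $y_*=0$, then \eqref{eq:Dsmall} would give $s(0)=(1-\gamma)D<0.7a$. So $y_*>0$ and $s(y_*)=0.7a$. As $s(a)=a$, inequality \eqref{eq:sdot} yields $\Phi(y_*)\ge30/11$.

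\emph{Step 3: the gain.} The function $r\omega=\delta+s$ equals $a-\Pi\ge0$ at $y=a$, and its derivative is $\lambda F_y\,r\omega+\dot s$. Using \eqref{eq:sdot} and the fact that $r$ decreases, we get on $[y_*,a]$
\[
(r\omega)(y)\ge-\int_y^ae^{\Phi-\Phi(y)}\,\dot s\ge-(1+\eps)\,r(y).
\]
Together with \eqref{eq:Dsmall}, this gives $\chi\le(1+\eps^2)/(2-3\eps)<0.6$. Since $0\le s^g\le a$, we have $s-\chi s^g\ge0.1a$ on $[y_*,a]$. By \eqref{eq:Gamma},
\[
e^{\Phi(y_*)}\Gamma(y_*)\ge-a+0.1a\,\big(e^{30/11}-1\big)>0,
\]
because $e^{30/11}>15$.
\end{proof}

\subsection{On the variational system with the $F$-structure}

In \cite{PPV} the capacities range over the whole simplex $y_1+y_2\le2a$. There a second obstruction appears on the saturation line, and it requires no Lipschitz assumption. It reflects the incentive to seize the last units of a common cap, which was studied for competitive firms by Bartolini \cite{Bar}.

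\begin{proof}[Proof of Theorem \ref{th:non}(i)]
Suppose that an equilibrium solution exists, with value function $V$ for Player 1 and boundary $G(y_1,y_2)$, $y_2\le y_1$, for Player 2. Let $u$ be $V-cy_1$ in our units. Definitions 4.3 and 4.6 of \cite{PPV} include the following properties.
\begin{itemize}
\item[(P1)] $u$ is continuous, grows at most linearly in $x$, and equals $y_1P(x,2a)$ when $y_1+y_2=2a$. The function $G$ is continuous and increasing in both variables.
\item[(P2)] For $y_2>a$ and $y_1+y_2<2a$: $u$ is $C^2$ in $x$, $\cE u\le0$ for all $x$, and $\p_{y_1}u=0$ for $x\ge G(y_2,y_1)$.
\item[(P3)] For $y_1>a$ and $y_1+y_2<2a$: $\cE u=0$ and $\p_{y_1}u\le0$ for $x<G(y_1,y_2)$. Moreover, $\p_{y_2}u$ is continuous near the graph of $G$ and vanishes on it.
\end{itemize}
Fix $0<y<a$, and set $\eta:=2a-y$ and $\hat x:=G(\eta,y)$.

By (P2) and It\^o's formula, $u\ge y_1P$ for $y_2>a$. For small $\eps>0$ it follows that
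\[
yP(\hat x,2a)=u(\hat x,y,\eta)=u(\hat x,y-\eps,\eta)\ge(y-\eps)\big(P(\hat x,2a)+\eps\big).
\]
Hence $P(\hat x,2a)\ge y>0$.

By (P3), $u=y_1P+m\psi$ for $y_1>a$ and $x<G$, with $m$ continuous up to the saturation line. Also, $\p_{y_2}m=(y_1-m\psi')/\psi$, evaluated at $x=G$. So $\p_{y_2}u$ extends continuously to the points $(x,\eta,y)$ with $x<\hat x$, and its value $E(x)$ there tends to $0$ as $x\uparrow\hat x$. For $x<\hat x$ and $\eps\to0$, using $\p_{y_1}u\le0$,
\begin{align*}
\eps P(x,2a)&=u(x,\eta,y)-u(x,\eta-\eps,y+\eps)\\
&\le u(x,\eta-\eps,y)-u(x,\eta-\eps,y+\eps)=-\eps E(x)+o(\eps).
\end{align*}
Letting $x\uparrow\hat x$ gives $P(\hat x,2a)\le0$, a contradiction.
\end{proof}

\subsection{Final remarks}

Our existence results concern two symmetric players with quotas. They do not cover a common cap under which a player may seize part of the rival's half. The constants $1/8$ and $40$ are not optimized; between them, \eqref{eq:crit} decides whether $(F^\star,b^\star)$ is a Markov perfect equilibrium. For $\Theta\ge40$ and without the priority rule, we have ruled out catch-up strategies only. Whether the game with quotas then has a Markov perfect equilibrium of another shape remains open.

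\end{document}
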